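# Sample Complexity for Nonlinear Dynamics with an Unknown Koopman Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a random nonlinear system in $\mathbb R^n$ that has an $N$-dimensional Koopman model whose dictionary is unknown. The dictionary is assumed to be smooth, to contain the state, and to be closed under the drift map and under each flow through which the noise acts. No parametric family is given for it, and the noise is not observed. For sub-Gaussian innovations, one trajectory of length $\tilde O(nN^2/\varepsilon^2)$ determines the one-step conditional mean along that trajectory to within $\varepsilon$ times the noise level. Bounds on the dictionary, the trajectory and the gain of the lifted dynamics enter only logarithmically, and no mixing is needed. The order $nN^2$ is optimal for $N$ of order $n^k$, with $k$ any fixed positive integer, whereas $nN$ suffices for a known dictionary. Under observability and excitation conditions, the Koopman matrix is recovered up to similarity. If closure holds only in conditional mean, no bound of this kind is possible, even for $n=5$ and $N=7$. Our estimator is not computationally efficient.

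## I. Introduction

A Koopman model describes a nonlinear system through finitely many functions of the state, called a dictionary, that evolve linearly. Once the dictionary is fixed, fitting the model is a linear regression, known as extended dynamic mode decomposition (EDMD) [2]. Chen and Vaidya [1] used this observation to obtain a $T^{-1/2}$ error bound from $T$ data points, assuming that a given dictionary is closed under the Koopman operator.

Finding a closed dictionary, however, ordinarily requires the equations that one is trying to identify. Suppose we know only that a closed dictionary of size $N$ exists. Does that alone make the system learnable from polynomially many data points? Smoothness cannot supply the answer, since the metric entropy of $C^3$ functions of $n$ variables at scale $\varepsilon$ is of order $\varepsilon^{-n/3}$.

Finite-data Koopman theory has advanced considerably since [1], for a prescribed dictionary or hypothesis space [3]–[6]. Dictionaries are learned in practice with neural networks [7], [8], by expectation-maximization [9], or by selection from a larger given dictionary [10]. The sampling bound for neural dictionaries in [11] treats the dictionary as fixed independently of the samples. Regression bounds for trajectories [12] depend on the entropy of a supplied function class. One can also regard the lifted system as a partially observed bilinear system. The guarantee in [13] for that problem uses observed inputs, and it is exponential in a history length that grows with the hidden dimension. Closest in spirit is the estimation of a signal that obeys an unknown linear recurrence [14], where the dynamics are deterministic. We know of no earlier answer to the question above.

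This paper shows that the answer depends on what is meant by closure. Suppose that a smooth dictionary containing the state is closed for each realization of the noise, and that the innovations are $\sigma$-sub-Gaussian. Then the mean squared error of the one-step conditional mean along the trajectory is of order
$$\frac{\sigma^2\,nN^2\log(RT)}{T},$$
where $R$ bounds the dictionary, the trajectory and the gain of the lifted dynamics. The estimator knows neither the dictionary, nor the noise law, nor the vector fields through which the noise enters. A lower bound matches this rate up to the logarithm for $N\asymp n^k$. In particular, the worst case in terms of $N$ alone is $N^3$. If the dictionary is closed only in conditional mean, as in [1], no such rate holds.

The proof constructs a list of $\exp\tilde O(nN^2)$ dictionaries such that every closed dictionary nearly agrees with one of them along the trajectory. It starts from the fact that the infinitesimal linear symmetries of a manifold are determined by tangency conditions at finitely many points, which underlies Lie PCA [15]. We compress these conditions stably into $O(nN^2)$ numbers, using barycentric spanners [16] twice. We then show that rounding these numbers does not cause an error that grows exponentially in time.

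Section II introduces the two notions of closure. Section III derives the upper bound. Section IV gives examples, two of which prove the lower bounds, and Section V concludes.

## II. Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Consider
$$x_{t+1}=F(x_t,\xi_t),\qquad x_t\in\mathbb R^n, \tag{1}$$
where the $\xi_t$ are i.i.d. and independent of $x_0$. The Koopman operator is $[\mathbb U\psi](x)=\mathbb E\,\psi(F(x,\xi))$. Its dual, the Perron–Frobenius (P-F) operator, sends the point mass at $x$ to the law of $F(x,\xi)$.

A *dictionary* is a map
$$\Psi(x)=[1,\;x^\top,\;\psi_{n+2}(x),\dots,\psi_N(x)]^\top .$$
Let $C$ be the coordinate projection with $C\Psi(x)=x$. The assumption of [1] is that $\Psi$ is *closed in mean*:
$$\mathbb U\Psi=K^\top\Psi \tag{2}$$
for some matrix $K$.

To define the second notion, we represent one step of (1) as a fixed map followed by a random flow. With $x(t)=x_t$ at integer times,
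$$x(t^+)=f(x_t),\qquad \dot x(s)=v_s(x(s))\quad (t<s\le t+1). \tag{3}$$
The path is absolutely continuous between jumps, and the fields $v_s$ on $(t,t+1]$ depend on $\xi_t$ in an arbitrary way. Additive noise, $x_{t+1}=f(x_t)+\xi_t$, is the case $v_s\equiv\xi_t$. A sampled differential equation with a random input is the case $f=\mathrm{id}$.

We call $\Psi$ *pathwise closed* if there are matrices $A$ and $Y_s$ with
$$\Psi(f(x))=A\Psi(x),\qquad D\Psi(x)v_s(x)=Y_s\Psi(x). \tag{4}$$
For a control-affine system, this is the usual assumption of an exact bilinear Koopman model. It gives $\Psi(x_{t+1})=M(\xi_t)\Psi(x_t)$ for a random matrix $M$, and hence (2) if $M$ is integrable. Conversely, (4) holds as soon as (2) survives a small bias in Gaussian noise.

**Proposition 1.** *Let $F$ be $C^1$ on $\mathbb R^n\times\mathbb R^\ell$, with every $F(\cdot,\xi)$ onto. Let $\Psi$ be a $C^1$ dictionary with linearly independent components. Suppose that for each $u$ in a nonempty open set, (2) holds under the noise law $\mathcal N(u,I)$ with some matrix $K_u$. Then the system has a representation (3) satisfying (4).*

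*Proof.* Choose $a_1,\dots,a_N$ such that the $\Psi(a_j)$ form a basis, and define $M(\xi)$ by $M(\xi)\Psi(a_j)=\Psi(F(a_j,\xi))$. Under $\mathcal N(u,I)$ the mean of $M$ is $K_u^\top$, so $\Psi(F(x,\xi))-M(\xi)\Psi(x)$ has mean zero. By uniqueness of Laplace transforms and continuity, it vanishes identically. Surjectivity of $F(\cdot,\xi)$ then makes $M(\xi)$ invertible.

For $0\le s\le1$ set
$$f=F(\cdot,0),\quad A=M(0),\quad Y_s=\big(\tfrac{d}{ds}M(s\xi)\big)M(s\xi)^{-1},\quad v_s=CY_s\Psi .$$
Along $x(s)=F(x,s\xi)$ we have $D\Psi\,\dot x=Y_s\Psi$. Applying $C$ gives $\dot x=v_s(x(s))$. For fixed $s$, the point $x(s)$ ranges over $\mathbb R^n$, so (4) follows. ∎

We now make (4) quantitative and allow an error in it. Fix $N>n$, a forecast horizon $H\ge1$, a number $R\ge\max\{N,H,10\}$ and a closed ball $B\subset\mathbb R^n$. Let $B^-$ be the concentric ball with radius smaller by one. Let $\mathcal D$ be the set of all $C^3$ dictionaries of size $N$ with
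$$|\Psi|\le R\ \text{ on } B,\qquad \|D^j\Psi\|\le R\ \text{ on }\mathbb R^n\quad(j=1,2,3).$$

**Definition 2.** A dictionary $\Psi\in\mathcal D$ is *$\eta$-closed along the trajectory* if $x(s)\in B^-$ for $0\le s\le T$ and there are matrices $A$ and $Y_s$ (measurable in $s$) with the following properties.

(a) Their norms are at most $R$. The first row of $A$ is $[1,0,\dots,0]$ and that of $Y_s$ is zero. Both identities in (4) hold up to an error of norm at most $\eta$, for all $x\in B$ and $s\le T$.

(b) The linear system
$$w(t^+)=Aw(t)+g_t,\qquad \dot w(s)=Y_sw(s)+g(s) \tag{5}$$
has gain at most $R$. That is, $|w|\le R$ on $[0,T]$ whenever $w(0)$ and all inputs have norm at most one and vanish in their first $n+1$ coordinates.

**Remark 3.** The gain is at most $2T+1$ times the largest norm of a transition matrix of (5). Polynomial growth of the lifted dynamics therefore contributes only $O(\log T)$ to $\log R$. Condition (a) involves $\Psi$ only on $B\cup f(B)$. We may thus place a polynomial dictionary in $\mathcal D$ by cutting off its nonlinear components outside a larger ball, and we do so without further comment.

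## III. Sample Complexity of Koopman Models with an Unknown Dictionary

The data are $x_0,\dots,x_{T+H-1}$. For $0\le t<T$ put
$$X_t=(x_{t+1},\dots,x_{t+H}),\qquad m(x)=\mathbb E[X_t\mid x_t=x],\qquad \zeta_t=X_t-m(x_t).$$
Call $K$ *admissible* if its first column is $[1,0,\dots,0]^\top$ and $\|K^i\|\le R$ for $1\le i\le H$. The forecast of a model $(\Psi,K)$ and its error are
$$\Phi_{\Psi,K}(x)=\big(C(K^\top)^i\Psi(x)\big)_{i=1}^H,\qquad \operatorname{err}(\Psi,K)^2=\frac1T\sum_{t<T}|\Phi_{\Psi,K}(x_t)-m(x_t)|^2 .$$
A model is *exact* if $\Psi$ is $0$-closed along the trajectory, $K$ is admissible and $\operatorname{err}(\Psi,K)=0$. The last condition follows from (2).

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$, and fix $0<\epsilon<1$.

**Assumption 4.** There are events $E_t\in\mathcal F_{t+H}$ with $\mathbb P(\bigcap_{t<T}E_t)\ge1-\epsilon$ such that
$$\mathbb E\big[e^{a^\top\zeta_t}\mathbf 1_{E_t}\mid\mathcal F_t\big]\le e^{\sigma^2|a|^2/2}\qquad\text{for all }a .$$

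For conditionally sub-Gaussian $\zeta_t$, take each $E_t$ to be the whole space. The assumption also holds if, with probability $1-\epsilon$, both $|\zeta_t|^2$ and its conditional mean are at most $\sigma^2/2$ for all $t<T$. This follows from $e^u\le e^{u^2/2}(1+u+u^2/2)$.

We will run least squares over a finite list of models. No short list can approximate all closed dictionaries uniformly on $B$. Indeed, for $z_{t+1}=z_t$ and $y_{t+1}=y_t/2+q(z_t)+\xi_t$, the dictionary $(1,z,y,q(z))$ is pathwise closed for every function $q$. Our list will be accurate where the dynamics can take the state.

For $\Psi\in\mathcal D$ define
$$Q(z)=z-\Psi(Cz),\qquad P(x)=I-D\Psi(x)C .$$
The map $Q$ vanishes exactly on the graph $\Psi(\mathbb R^n)$, and $DQ(z)=P(Cz)$. Since $CD\Psi=I$, the matrix $D\Psi\,C$ is a projection other than $0$ and $I$. Such a projection has the same norm as its complement. Hence $\|P\|\le R$ and $Q$ is $R$-Lipschitz. Also $P\,D\Psi=0$, so $P(x)Y\Psi(x)$ measures the failure of the linear field $z\mapsto Yz$ to be tangent to the graph. The first step is to test tangency with few numbers.

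**Lemma 5.** *For each $\Psi\in\mathcal D$ there are points $a_1,\dots,a_N,b_1,\dots,b_{nN}\in B$ and unit vectors $u_1,\dots,u_{nN}\in\mathbb R^N$ with the following property. If a matrix $Y$ satisfies*
$$|P(a_j)Y\Psi(a_j)|\le\tau,\qquad |u_l^\top P(b_l)Y\Psi(b_l)|\le\tau\qquad\text{for all }j,l,$$
*then $|P(x)Y\Psi(x)|\le R^4\tau$ for all $x\in B$.*

*Proof.* A compact subset of $\mathbb R^k$ contains $k$ elements that express every element with coefficients in $[-1,1]$. To see this, choose from the set a basis of its span with maximal volume, apply Cramer's rule, and pad with repetitions having coefficient zero. This is a barycentric spanner [16].

Applying this to $\Psi(B)$ gives points $a_j$ and continuous functions $c_j$ with $|c_j|\le1$ and $\Psi(x)=\sum_jc_j(x)\Psi(a_j)$ on $B$. For $x\in B$ and a unit vector $u$, define a linear functional of $\nu=(\nu_1,\dots,\nu_N)\in(\mathbb R^n)^N$ by
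$$L_{x,u}(\nu)=\sum_jc_j(x)\,u^\top P(x)D\Psi(a_j)\nu_j .$$
These functionals form a compact set in a space of dimension $nN$, and they do not depend on $Y$. Let $L_{b_l,u_l}$, $l\le nN$, be a spanner of this set.

Given $Y$, put $\nu_j=CY\Psi(a_j)$. Then $Y\Psi(a_j)=D\Psi(a_j)\nu_j+P(a_j)Y\Psi(a_j)$, and so
$$|u^\top P(x)Y\Psi(x)-L_{x,u}(\nu)|\le NR\tau .$$
In particular, $|L_{b_l,u_l}(\nu)|\le(1+NR)\tau$. Since $n<N\le R$, for all $x$ and $u$ we get
$$|u^\top P(x)Y\Psi(x)|\le nN(1+NR)\tau+NR\tau\le R^4\tau .\qquad∎$$

Fix such points and vectors for every $\Psi\in\mathcal D$. Consider all tuples $(\Psi,A,K,x_0)$ with $\Psi\in\mathcal D$, $\|A\|\le R$, $K$ admissible and $x_0\in B$. The *signature* of a tuple consists of
$$A,\quad K,\quad \Psi(x_0),\quad \big(\Psi(a_j),D\Psi(a_j)\big)_{j\le N},\quad \big(\Psi(b_l),P(b_l)^\top u_l\big)_{l\le nN}.$$
It has $3nN^2+3N^2+N\le7nN^2$ entries, all in $[-R,R]$. It does not record the matrices $Y_s$.

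Set $\delta=R^{-29}/T$ and divide $[-R,R]$ into $\lceil2RN/\delta\rceil$ equal intervals. This sorts the tuples into cells. Within a cell, corresponding vectors and matrices of the signatures differ by at most $\delta$ in norm. From each nonempty cell choose one tuple $(\tilde\Psi,\tilde A,\tilde K,\tilde x_0)$ for which
$$\sup_{x\in B}|\tilde Q(\tilde A\tilde\Psi(x))| \tag{6}$$
is within $\delta$ of its infimum over the cell. Tildes denote objects built from this representative.

Let $\mathcal L$ be the resulting list of models $(\tilde\Psi,\tilde K)$. It depends only on $n,N,H,R,B,T$, and
$$\log|\mathcal L|\le7nN^2\log(3R^{31}T)\le224\,nN^2\log(RT). \tag{7}$$

Next we show that a representative follows every closed dictionary in its cell. A direct Grönwall estimate would lose a factor exponential in $T$. We avoid this by adding a tangential correction to the error, so that it obeys the lifted system (5) with a small input.

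**Lemma 6.** *Let $\Psi$ be $\eta$-closed along the trajectory with matrix $A$, and let $K$ be admissible. The representative of the cell of $(\Psi,A,K,x_0)$ satisfies*
$$|\Psi(x(s))-\tilde\Psi(x(s))|\le R^{27}(\eta+\delta),\qquad0\le s\le T .$$

*Proof.* The left side is at most $2R$, so we may assume $\eta+\delta\le R^{-25}$. Put $\beta=R^7(\eta+\delta)\le R^{-18}$.

*Step 1: the true matrices almost preserve the graph of $\tilde\Psi$.* For $Y=Y_s$ define
$$d_Y(x)=\tilde P(x)Y\tilde\Psi(x),\qquad d_A(x)=\tilde Q(A\tilde\Psi(x)).$$
By Definition 2(a) and $P\,D\Psi=0$, we have $|PY\Psi|\le R\eta$ on $B$. Each test quantity in Lemma 5 depends only on $Y$ and the signature, and it changes by at most $2R^2\delta$ within a cell. Lemma 5, applied to $\tilde\Psi$, therefore gives
$$|d_Y|\le R^4(R\eta+2R^2\delta)\le\beta\quad\text{on }B .$$
Since $Q(\Psi(f(x)))=0$, we also have $|Q(A\Psi(x))|\le R\eta$ on $B$. Thus (6) is at most $R\eta+\delta$. Replacing $\tilde A$ by $A$ gives
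$$|d_A|\le R\eta+\delta+R^2\delta\le\beta\quad\text{on }B .$$

On $B$, the product and chain rules give $\|D^2d_Y\|\le4R^3$ and $\|D^2d_A\|\le R^3+R^5$. Both are at most $2R^5$. Taylor's formula with step $\sqrt\beta$ yields
$$\|Dd_Y\|,\ \|Dd_A\|\le(2+R^5)\sqrt\beta\le R^6\sqrt\beta\quad\text{on }B^-. \tag{8}$$

*Step 2: the corrected error.* Along the path put
$$e=\Psi(x)-\tilde\Psi(x),\qquad w=e+D\tilde\Psi(x)h,$$
where $h$ solves the linear equations
$$h(0)=0,\qquad h(t^+)=CAw(t),\qquad\dot h=CY_sw .$$
Since $Ce=0$, we have $Cw=h$ and $\tilde P(x)w=e$. In particular, $|h|\le|w|$ and $|e|\le R|w|$. The first coordinate of $w$ is zero.

Define the inputs $g_t$ and $g(s)$ so that (5) holds. By construction, they and $w(0)$ vanish in their first $n+1$ coordinates. The signatures give $|\Psi(x_0)-\tilde\Psi(\tilde x_0)|\le\delta$, and hence $|x_0-\tilde x_0|\le\delta$. So $|w(0)|\le(1+R)\delta\le\beta$.

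*Step 3: whenever $|w|\le4R\beta$, the input has norm at most $3\beta$.*

During a flow, let $r=D\Psi\,v-Y\Psi$ and $u=Ye+r$. Then $|r|\le\eta$ and $|u|\le5R^3\beta$. From $v=CD\Psi\,v$ we obtain
$$\dot e=\tilde P\,D\Psi\,v=\tilde PYe+d_Y+\tilde Pr,\qquad v-CY\tilde\Psi=Cu .$$
Furthermore,
$$g=\dot w-Yw=\dot e+D^2\tilde\Psi[v,h]-\tilde PYw,$$
$$Dd_Y\,h=\tilde PYD\tilde\Psi\,h-D^2\tilde\Psi[CY\tilde\Psi,h].$$
Combining these identities gives
$$g=d_Y+\tilde Pr-Dd_Y\,h+D^2\tilde\Psi[Cu,h]. \tag{9}$$

At a jump from $x$ to $x^+=f(x)$, let $r=\Psi(x^+)-A\Psi(x)$ and $u=Ae+r$. Again $|r|\le\eta$ and $|u|\le5R^3\beta$. We have $e^+=\tilde Q(\Psi(x^+))$ and $A\tilde\Psi(x)=\Psi(x^+)-u$. Taylor's formula gives
$$e^+=d_A(x)+\tilde P(x^+)u+\varrho,\qquad|\varrho|\le R|u|^2/2 .$$
The input is $g_t=w^+-Aw=e^+-\tilde P(x^+)Aw$, and $Dd_A(x)=\tilde P(x^+-Cu)AD\tilde\Psi(x)$. Hence
$$g_t=d_A+\tilde P(x^+)r-Dd_A\,h+\varrho-\big[\tilde P(x^+)-\tilde P(x^+-Cu)\big]AD\tilde\Psi(x)h. \tag{10}$$

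By Step 1, both (9) and (10) have norm at most
$$\beta+R\eta+R^6\sqrt\beta\,|w|+\tfrac12R|u|^2+R^3|u||w|\;\le\;2\beta+37R^7\beta^{3/2}\;\le\;3\beta .$$

*Step 4: conclusion.* Let $s^*$ be the supremum of those $s\le T$ for which $|w|\le4R\beta$ on $[0,s]$. As $w$ is left-continuous, the bound holds at $s^*$ too. By Step 3, all inputs up to $s^*$ have norm at most $3\beta$, including a possible jump input at $s^*$. Definition 2(b) and causality give $|w|\le3R\beta$ on $[0,s^*]$, and also for the right limit at $s^*$ if $s^*<T$. This forces $s^*=T$. Therefore $|e|\le4R^2\beta\le R^{10}(\eta+\delta)$ throughout. ∎

In the setting of Lemma 6, telescoping gives $\|K^i-\tilde K^i\|\le iR^2\delta$ for $i\le H$. Since $H\le R$, for all $t<T$,
$$|\Phi_{\Psi,K}(x_t)-\Phi_{\tilde\Psi,\tilde K}(x_t)|\le\sqrt H\big(HR^3\delta+R^{28}(\eta+\delta)\big)\le R^{29}\eta+\frac1T. \tag{11}$$

Our estimator is
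$$(\hat\Psi,\hat K)\in\arg\min_{(\Psi,K)\in\mathcal L}\ \sum_{t<T}|X_t-\Phi_{\Psi,K}(x_t)|^2. \tag{12}$$
Its analysis is the standard offset martingale argument (see, e.g., [12]). Put
$$\Lambda=224\,nN^2\log(RT)+\log(2H/\epsilon).$$
For a model in $\mathcal L$, write $\Delta_t=\Phi(x_t)-m(x_t)$. Fix a sign and a residue class of $t$ modulo $H$. By Assumption 4 and successive conditioning, the product over this class of
$$\exp\Big(\pm\frac{\Delta_t^\top\zeta_t}{2\sigma^2}-\frac{|\Delta_t|^2}{8\sigma^2}\Big)\mathbf 1_{E_t}$$
has mean at most one. Apply Markov's inequality, take a union bound using (7), and add the $H$ classes. With probability at least $1-2\epsilon$, all the $E_t$ occur and every model in $\mathcal L$ satisfies
$$\Big|2\sum_{t<T}\Delta_t^\top\zeta_t\Big|\le\frac12\sum_{t<T}|\Delta_t|^2+4H\sigma^2\Lambda. \tag{13}$$

**Theorem 7.** *Let Assumption 4 hold. With probability at least $1-2\epsilon$, the estimator (12) satisfies*
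$$\operatorname{err}(\hat\Psi,\hat K)\le4\sigma\sqrt{\frac{H\Lambda}{T}}+\sqrt3\Big(\operatorname{err}(\Psi,K)+R^{29}\eta+\frac1T\Big)$$
*simultaneously for all $\eta\ge0$, all $\Psi\in\mathcal D$ that are $\eta$-closed along the trajectory, and all admissible $K$. In particular, if an exact model exists, then on this event*
$$\operatorname{err}(\hat\Psi,\hat K)\le\alpha:=4\sigma\sqrt{\frac{H\big(224\,nN^2\log(RT)+\log(2H/\epsilon)\big)}{T}}+\frac2T .$$

*Proof.* The objective in (12) equals $\sum|\Delta_t|^2-2\sum\Delta_t^\top\zeta_t$ plus a term independent of the model. Comparing the minimizer with the representative from Lemma 6, and using (13) for both, gives
$$\tfrac12\operatorname{err}(\hat\Psi,\hat K)^2\le\tfrac32\operatorname{err}(\tilde\Psi,\tilde K)^2+8H\sigma^2\Lambda/T .$$
Now take square roots and apply (11). ∎

We have not optimized the constants or the exponent 29. If $\Psi$ is known and $H=1$, only the $n\times N$ matrix $CK^\top$ needs to be put on a grid, and the same argument gives $nN$ in place of $nN^2$.

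The dictionary and the Koopman matrix can be identified only up to a change of basis. For a model $(\Psi,K)$, let $G=K^\top$, and let $O$ be the matrix obtained by stacking $[1,0,\dots,0]$, $C$, $CG,\dots,CG^{H-1}$. Let $\mu$ be its $N$th singular value, and put $\hat\Sigma_0=T^{-1}\sum_{t<T}\Psi(x_t)\Psi(x_t)^\top$.

**Corollary 8.** *On the event of Theorem 7, let $(\Psi,K)$ be an exact model with $\lambda:=\mu\,\lambda_{\min}(\hat\Sigma_0)^{1/2}\ge2\alpha$. Then there is an invertible matrix $S$ such that*
$$\|S\hat K^\top S^{-1}-K^\top\|_F\le\frac{2(1+\|K\|)\,\alpha}{\lambda},\qquad\frac1T\sum_{t<T}|S\hat\Psi(x_t)-\Psi(x_t)|^2\le\frac{\alpha^2}{\mu^2}.$$

*Proof.* Let $Z=T^{-1/2}[\Psi(x_0),\dots,\Psi(x_{T-1})]$, and define $\hat Z,\hat G,\hat O$ from the estimate. The nonzero rows of $\hat O\hat Z-OZ$ and of $\hat O\hat G\hat Z-OGZ$ are forecast errors, so both matrices have Frobenius norm at most $\alpha$. Put $S=O^\dagger\hat O$, where $O^\dagger$ is the pseudoinverse. Then
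$$S\hat Z=Z+W_0,\qquad S\hat G\hat Z=GZ+W_1,\qquad\|W_0\|_F,\|W_1\|_F\le\alpha/\mu .$$
The $N$th singular value of $Z+W_0$ is at least $\lambda/(2\mu)$, so $S$ is invertible. Finally, $(S\hat GS^{-1}-G)(Z+W_0)=W_1-GW_0$. ∎

The same rate holds for transitions that have not yet been seen, by exponential weighting [17]. Let $H=1$. Give the forecasts in $\mathcal L$ the weights
$$\pi_t(\Phi)\propto\exp\Big(-\frac1{4\sigma^2}\sum_{j<t}|x_{j+1}-\Phi(x_j)|^2\Big),$$
and let $\hat m_t$ minimize $\mathbb E_{\Phi\sim\pi_t}\min\{|\Phi(x_t)-y|^2,\sigma^2\}$ over $y\in\mathbb R^n$. This prediction uses only $x_0,\dots,x_t$.

**Corollary 9.** *Let $H=1$ and let Assumption 4 hold. With probability at least $1-3\epsilon$, if an exact model exists, then*
$$\frac1T\sum_{t<T}\min\{|\hat m_t-m(x_t)|^2,\sigma^2\}\le5\alpha^2 .$$

*Proof.* Put $p_t=\mathbb E_{\pi_t}\min\{|\Delta_t|^2/\sigma^2,1\}$ and
$$W_t=\frac1{|\mathcal L|}\sum_{\mathcal L}\exp\Big(-\frac1{4\sigma^2}\sum_{j<t}\big(|\Delta_j|^2-2\Delta_j^\top\zeta_j\big)\Big).$$
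Assumption 4 and the inequality $e^{-u/8}\le1-\min\{u,1\}/9$ for $u\ge0$ give $\mathbb E[W_{t+1}\mathbf 1_{E_t}\mid\mathcal F_t]\le W_te^{-p_t/9}$. Thus, on the event of Theorem 7 and outside a further event of probability $\epsilon$,
$$\tfrac19\sum_{t<T}p_t\le\log(1/\epsilon)-\log W_T\le2\Lambda+\frac3{8\sigma^2T}.$$
For the last inequality, keep only the representative's term in $W_T$ and use (11) and (13).

The truncated distance $\min\{|y-y'|,\sigma\}$ is a metric. By the choice of $\hat m_t$, the $t$th term in the statement is therefore at most $4\sigma^2p_t$. The average is at most $72\sigma^2\Lambda/T+14/T^2\le5\alpha^2$. ∎

For additive $\mathcal N(0,\sigma^2I)$ noise, Corollary 9 also controls the P-F operator. The total variation distance between $\mathcal N(\hat m_t,\sigma^2I)$ and the P-F image of the point mass at $x_t$ is at most $\min\{1,|\hat m_t-m(x_t)|/\sigma\}$. Its mean square along the trajectory is thus at most $5\alpha^2/\sigma^2$.

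## IV. Examples

The first example lists systems covered by Theorem 7. The second shows that the order $nN^2$ is necessary, and the third that closure in mean is not enough.

**Example 1.** The polynomial system used in [1] has additive Gaussian noise and drift
$$f(x)=\big(\rho x_1,\ \mu x_2+(\rho^2-\mu)c\,x_1^2\big).$$
The span of $1,x_1,x_2,x_1^2$ is invariant under composition with $f$ and under differentiation, so (4) holds. For $|\rho|,|\mu|\le1$, the lifted system is triangular with diagonal entries of modulus at most one. Hence $R$ can be taken polynomial in $T/\epsilon$, with probability at least $1-\epsilon$.

For non-additive noise, sample the unicycle
$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2,$$
whose unobserved input signals are bounded and i.i.d. across sampling periods. The dictionary $(1,x,\cos x_3,\sin x_3)$ satisfies (4), and the transition matrices grow at most linearly. In both cases, (12) has one-step error $O(\sqrt{\log T/T})$ at any fixed confidence level, without being told that polynomials or trigonometric functions are involved.

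The next two examples are cascades with state $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$:
$$z_{t+1}=\rho z_t+\xi_t',\qquad y_{t+1}=\tfrac12y_t+q(z_t)+\xi_t'',\qquad q=\theta^\top\phi. \tag{14}$$
Here $(\xi_t',\xi_t'')\sim\mathcal N(0,I)$, the map $\phi$ takes values in $\mathbb R^p$, and only $\theta$ is unknown. We take $y_0=0$ and $H=1$, so $\sigma=1$. Put $V=\sum_{t<T}\phi(z_t)\phi(z_t)^\top$. An *estimator* is now any rule that produces values $\hat m_0,\dots,\hat m_{T-1}$ from the whole trajectory. Its *loss* is $T^{-1}\sum_{t<T}|\hat m_t-m(x_t)|^2$.

**Lemma 10.** *Suppose that*
$$\frac{(\mathbb E\operatorname{Tr}V)^2}{\mathbb E\operatorname{Tr}V^2+\mathbb E\operatorname{Tr}V}\ge c\min\{p,T\}. \tag{15}$$
*Then for every estimator there is a $\theta$ with $|\theta|^2\le24p/c^2$ for which the loss is at least $\frac c2\min\{p/T,1\}$ with probability at least $c^2/24$.*

*Proof.* Draw $\theta\sim\mathcal N(0,I)$. The path of $z$ is independent of $\theta$ and $\xi''$, so the posterior of $\theta$ is Gaussian with covariance $(I+V)^{-1}$. Anderson's inequality [18] says that, among balls of a given radius, the one centered at the mean has the largest Gaussian probability. Hence $T$ times the loss stochastically dominates
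$$J=\sum_j\frac{\lambda_j}{1+\lambda_j}\,\gamma_j^2,$$
where the $\lambda_j$ are the eigenvalues of $V$ and the $\gamma_j$ are standard normal variables independent of each other and of $V$.

The Cauchy–Schwarz inequality and (15) give $\mathbb EJ\ge c\min\{p,T\}$. The rank of $V$ is at most $\min\{p,T\}$, so $\mathbb EJ^2\le3\min\{p,T\}^2$. By the Paley–Zygmund inequality, $\mathbb P(J\ge\mathbb EJ/2)\ge c^2/12$. The prior probability of $|\theta|^2>24p/c^2$ is at most $c^2/24$, and the claim follows. ∎

**Example 2.** We use the classical fact that a polynomial can have many more coefficients than linearly independent derivatives [19]. Fix $k\ge1$, let $\kappa=2k+1$, and let $n>\kappa$. In (14) take $\rho=1/2$, and draw $z_0$ from the stationary law $\mathcal N(0,\frac43I)$. Let $\phi$ list the $p=\binom{n-1}{\kappa}$ square-free monomials of degree $\kappa$, scaled to unit variance.

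Take as dictionary the monomials in $z$ of degree at most $k$, the coordinate $y$, and all partial derivatives of $q$ of order at most $k$. (Linear independence is not required in $\mathcal D$.) Its size is
$$N=2\binom{n-1+k}{k}+1\le3n^k. \tag{16}$$
Derivatives of $q$ of order $k+1$ have degree $k$, so the span is invariant under differentiation. Every element other than $y$ is homogeneous in $z$, and $y\circ f=y/2+q$. Thus (4) holds, and so does (2). Also
$$p\ge\Big(\frac n{2\kappa}\Big)^\kappa\ge\frac{nN^2}{9(2\kappa)^\kappa}.$$

To check (15), note that the components of $\phi(z_t)$ are orthonormal, so $\mathbb EV=TI$. A product of two components has second moment at most $3^\kappa$. By the Hermite expansion, any square-integrable function of $z_t$ has autocorrelation at most $2^{-j}$ at lag $j$. Each entry of $V$ therefore has variance at most $3^{\kappa+1}T$, and
$$\mathbb E\operatorname{Tr}V^2\le T^2p+3^{\kappa+1}Tp^2 .$$
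So (15) holds with $c=3^{-\kappa-2}$.

It remains to bound $R$ when $|\theta|^2\le24p/c^2$. In this paragraph, "polynomial" means at most $(nT/\epsilon)^{C_k}$, with $C_k$ depending only on $k$. With probability at least $1-\epsilon$, the initial state and all noise vectors have polynomial size. Then so do the trajectory, the matrices $A$, $Y_s$ and $K$, and the cut-off dictionary with its first three derivatives. For the gain, assign a level to each dictionary element: a monomial has its degree, a derivative of $q$ of order $j$ has level $\kappa-j$, and $y$ has level $\kappa+1$. Each $Y_s$ is strictly triangular with respect to these levels, and $A$ is a diagonal contraction plus a strictly triangular matrix. In the expansion of a transition matrix of (5), every term with more than $\kappa+1$ strictly triangular factors vanishes. The gain is therefore polynomial too.

Lemma 10 now gives the following result.

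**Theorem 11.** *For each $k\ge1$ there are constants $c_k,C_k>0$ such that the following holds for all $n\ge2k+2$ and $T\ge1$, with $N$ as in (16). There is a family of polynomial systems with additive $\mathcal N(0,I)$ noise such that:*

*(i) for every $\epsilon\in(0,1)$, each member has an exact model of size $N$ with probability at least $1-\epsilon$, with $H=1$, $R=(nT/\epsilon)^{C_k}$ and a common ball $B$;*

*(ii) every estimator has, on some member, loss at least $c_k\min\{nN^2/T,1\}$ with probability at least $c_k$.*

Thus Theorem 7 is sharp up to a logarithmic factor for $H=1$ and these values of $N$. The case $k=1$ has $N=2n+1$ and requires order $N^3$ data points.

**Example 3.** In (14) take $n=5$, $\rho=1$ and $z_0=0$, so that $z_t$ is a random walk in $\mathbb R^4$. For independent uniform unit vectors $\omega,\omega'\in\mathbb R^4$,
$$\mathbb E|\omega-\omega'|^{-2}=\frac2\pi\int_0^\pi\frac{\sin^2a}{2-2\cos a}\,da=1 .$$
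We can therefore fix unit vectors $\omega_1,\dots,\omega_T$ with $\sum_{j\ne l}|\omega_j-\omega_l|^{-2}\le T^2$. Let
$$\phi(z)=T^{-1/2}\big(\cos\omega_j^\top z,\ \sin\omega_j^\top z\big)_{j\le T},\qquad p=2T .$$
All frequencies have length one, so $\mathbb Uq=e^{-1/2}q$ for every $\theta$. The dictionary $(1,z,y,q)$ has size $7$ and is closed in mean. Its Koopman matrix has bounded powers and does not depend on $\theta$. The function $q$ and all its derivatives are bounded by $|\theta|$.

Here $\operatorname{Tr}V=T$. Moreover, $\phi(z)^\top\phi(z')$ is the real part of $T^{-1}\sum_je^{\mathrm i\omega_j^\top(z-z')}$, so
$$\mathbb E\operatorname{Tr}V^2\le\frac1{T^2}\sum_{j,l}\ \sum_{t,t'<T}e^{-|t-t'|\,|\omega_j-\omega_l|^2/2}\le T+\frac1T\sum_{j\ne l}\Big(1+\frac4{|\omega_j-\omega_l|^2}\Big)\le6T .$$
Hence (15) holds with $c=1/7$, and Lemma 10 applies with $|\theta|=O(\sqrt T)$.

**Theorem 12.** *For every $T$ and every estimator, there is a system in $\mathbb R^5$ with additive $\mathcal N(0,I)$ noise on which the loss is at least $1/14$ with probability at least $1/1176$. This system has a dictionary of size $7$ that is closed in mean, with a fixed Koopman matrix whose powers are bounded. The derivatives of the dictionary are $O(\sqrt T)$, and with probability at least $1-\epsilon$ the trajectory has size polynomial in $T/\epsilon$.*

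Theorem 7 would give loss $O(\log T/T)$ for these parameters, so it becomes false if (4) is replaced by (2).

The failure is not confined to random walks. In the stable system of Example 2, $q$ is multilinear, so $\mathbb Uq=2^{-\kappa}q$. The dictionary $(1,z,y,q)$ of size $n+2$ is therefore closed in mean. Yet order $n^{2k+1}$ data points are needed, and $k$ is arbitrary.

## V. Conclusion

A smooth, pathwise closed dictionary that contains the state need not be known for the system to be learnable. With sub-Gaussian innovations and polynomially bounded lifted dynamics, not knowing it changes the number of data points from order $nN$ to order $nN^2$, up to logarithms. This increase is unavoidable for $N\asymp n^k$. Closure in mean gives no comparable guarantee. These results concern data rather than computation, since the list $\mathcal L$ is exponentially long and is chosen nonconstructively. Efficient estimators, and the exact order for other relations between $n$ and $N$, remain open.
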